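# Estimating endogenous spatial effects from one cross section when the pairwise weights are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stable spatial Durbin model is studied in which the endogenous and exogenous interaction matrices are both unknown. Each of $N$ units has an independently drawn location and about $m$ neighbours, with $m/\log N\to\infty$. Each weight is of order $1/m$ and is an arbitrary short-range function of the two locations it links, which excludes in-sample row standardisation. The regressor is independent across units, has mean zero given location, and has an indirect effect bounded away from zero. The law of the locations is known or has a smooth positive density. When expected row sums are constant, the autoregressive coefficient is estimated by an explicit ratio built from counts of common neighbours. Uniformly consistent estimation is possible if and only if $m=o(N^{1/2})$ for weakly dependent errors, and if and only if $m=o(N^{1/3})$ for arbitrarily dependent errors with bounded second moments. The order of the detection boundary for nonnegative endogenous effects is determined in both cases. If the endogenous weights are a nonnegative function of distance with $s$ bounded derivatives and the errors are weakly dependent, a partitioning estimator attains the minimax rate $(m^2/N)^{s/(2s+1)}$ under a regularity condition on the law of the distances.

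**Keywords:** Spatial Durbin model, interaction matrix, reflection problem, partitioning estimator, minimax rate

## 1. Introduction

Outcomes of nearby units can move together for three reasons. A unit may respond to its neighbours' outcomes, as in the spatial autoregressive (SAR) model. It may respond to their regressors, as in the SLX model. Or it may share unobservables with them, as in the spatial error model (SEM). Only the first channel generates a multiplier, so separating it from the other two is a central task of spatial econometrics.

Olmo and Sanso-Navarro (2023) start from two obstacles to this task. The competing models are widely regarded as indistinguishable unless the weights matrix is known (Manski, 1993; Gibbons and Overman, 2012; Halleck Vega and Elhorst, 2015). Moreover, a cross section offers only $N$ observations for $N(N-1)$ weights. Those authors treat the weights of an SLX model as an unknown function of a random distance, estimate this function by partitioning, and leave endogenous interactions open. Their work thus raises the question of whether one cross section can reveal an endogenous effect when the weights are unknown and the other two channels are also present.

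Existing answers need more structure or more data. With a known matrix, higher spatial lags of the regressors serve as instruments (Kelejian and Prucha, 1998; Bramoullé et al., 2009). Pinkse et al. (2002) and Sun (2016) estimate autoregressive weights that are a smooth function of distance, and Koroglu and Sun (2016) add exogenous weights of the same form. Gupta et al. (2026) study panels with distance-based weights in the outcome and error channels, and Niu and Xu (2026) treat parametrised weights under exclusion restrictions. De Paula et al. (2025) recover from a panel an unknown matrix shared by the endogenous and exogenous effects. Lewbel et al. (2023) dispense with link data by observing many separate groups. For known networks, Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that growing degrees weaken identification. The latter authors obtain consistency of two-stage least squares for degrees $o(\sqrt N)$ on networks with few triangles, which is the closest antecedent of our first threshold.

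We answer the question in a model where the two matrices may differ, need not be smooth and need not be functions of distance. The identifying restriction is that weights are *pairwise*: the weight between two units does not depend on where third units are. An exogenous spillover from $j$ to $i$ is then unaffected by the presence of a third unit, whereas an endogenous effect passes through that unit. Because locations are random, some pairs have more common neighbours than expected, and this excess is an instrument. Subtracting an expected value from a constructed instrument is the recentring idea of Borusyak and Hull (2023). Using the number of peers for identification goes back to Lee (2007). What is new here, to our knowledge, is that this variation recovers the endogenous effect in one cross section with both matrices unknown, and that it does so whenever any method can.

Let $m$ be the order of the number of neighbours and $\rho$ the average row sum of the endogenous matrix. The results are as follows.

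| | Weakly dependent errors | Arbitrarily dependent errors |
|---|---|---|
| Uniformly consistent estimation of $\rho$ (constant expected row sums) | iff $m=o(N^{1/2})$ | iff $m=o(N^{1/3})$ |
| Detection boundary for $\rho$ (nonnegative endogenous weights) | $(m^2/N)^{1/2}$ | $(m^3/N)^{1/2}$ |
| Rate for a nonnegative distance-decay function of integer smoothness $s$ (regular law of distances) | $(m^2/N)^{s/(2s+1)}$, minimax | $(m^3/N)^{s/(2s+1)}$, upper bound only |

The lower bounds hold for every admissible geography, so the thresholds do not depend on its dimension or shape. We also show that when $m/\sqrt N\to\infty$, every model in our class with nondegenerate, weakly dependent Gaussian errors is asymptotically indistinguishable from one with no endogenous effect.

All results assume independent locations, $m/\log N\to\infty$, stability, and short-range weights of order $1/m$. The regressor must be independent across units and centred given location, as a centred randomised treatment is. Estimation and power also require an indirect effect bounded away from zero, and a law of locations that is known or smooth. As in Olmo and Sanso-Navarro (2023), weights are not divided by their realised row sums, since that would make them depend on third units.

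Section 2 presents the model and Section 3 the estimators and their convergence. Section 4 treats testing and lower bounds, and Section 5 concludes. Proofs are in the appendix.

For a matrix $M$, $\|M\|$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ its inner product. We write $\|M\|_{rc}$ for the largest absolute row or column sum, which bounds the spectral norm. The sum and the maximum of the absolute entries are $|M|_1$ and $|M|_\infty$, and $\iota$ is a vector of ones. Positive constants $C,c$ depend only on the fixed constants in the assumptions. Inequalities hold for all sufficiently large $N$, uniformly over the models considered.

## 2. A spatial regression model with unknown weights

### 2.1. The baseline model

We observe $(y_i,x_i,u_i)$ for $i=1,\dots,N$. The spatial variable $u_i$ has law $P$ on a separable metric space $(\mathcal U,d)$, and $d_{ij}=d(u_i,u_j)$. The model is

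$$y_i=\lambda_i(u_i)x_i+\frac1m\sum_{j\ne i}g_{ij}(u_i,u_j)y_j+\frac1m\sum_{j\ne i}w_{ij}(u_i,u_j)x_j+\varepsilon_i. \tag{1}$$

The functions $\lambda_i,g_{ij},w_{ij}$ are measurable, nonrandom and unknown, and may differ across units and pairs. These functions, the space, $P$ and $m$ may all change with $N$. In matrix form,

$$Y=GY+\Lambda X+WX+\varepsilon,$$

with $\Lambda$ diagonal. Put

$$S=(I-G)^{-1},\qquad B=W+G\Lambda,\qquad \Pi=SB,$$

so that the reduced form is $Y=\Lambda X+\Pi X+S\varepsilon$. Let $U=(u_1,\dots,u_N)$. A matrix is *pairwise* if its diagonal is zero and its $(i,j)$ entry is a function of $(u_i,u_j)$. The matrices $G$, $W$ and $B$ are pairwise, but $\Pi$ in general is not.

Fix $C_0\ge1$, $D\ge1$, $\alpha>0$, $\bar\rho\in(0,1)$ and $\beta_0>0$. Let $\Omega$ be the event that

$$\|G\|_{rc}\le\frac{1+\bar\rho}2\quad\text{and}\quad \#\{j\ne i:d_{ij}\le t\}\le2C_0mt^D\ \text{ for all $i$ and all integers }t\ge1.$$

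Lemma 1 shows that $\Omega$ has probability tending to one. Nothing is assumed about $Y$ outside it.

**Assumption A.**

(A1) The pairs $(u_i,x_i)$ are *iid*, with $E[x_i\mid u_i]=0$, $E[x_i^2\mid u_i]=1$ and $E[x_i^4\mid u_i]\le C_0$.

(A2) $m/\log N\to\infty$. For all $u\in\mathcal U$ and $t\ge1$,
$$NP\{v:d(u,v)\le1/4\}\ge m/C_0,\qquad NP\{v:d(u,v)\le t\}\le C_0mt^D.$$

(A3) $|\lambda_i|\le C_0$, $|g_{ij}(u,v)|\le C_01\{d(u,v)\le1\}$ and $|w_{ij}(u,v)|\le C_0e^{-\alpha d(u,v)}$. For all values of the conditioning variables, $\sum_jE[|G_{ij}|\mid u_i]\le\bar\rho$ and $\sum_iE[|G_{ij}|\mid u_j]\le\bar\rho$.

(A4) On $\Omega$, equation (1) holds and the errors satisfy one of the following conditions.

- (A4a) *Weak dependence:* $E[\varepsilon\mid U,X]=0$ and $E[\varepsilon\varepsilon'\mid U,X]\preceq C_0I$.
- (A4b) *Arbitrary dependence:* $\varepsilon$ is independent of $X$ given $U$, and $E[\varepsilon_i^2\mid U]\le C_0$ for all $i$.

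(A5) The researcher can compute an operator $\mathcal Pf(u)=\int\kappa(u,v)f(v)P(dv)$ whose kernel satisfies $|\kappa|\le C_0\sqrt N$ and, for all values of the free argument,
$$\int|\kappa(u,v)|P(dv)\le C_0,\quad\int|\kappa(u,v)|P(du)\le C_0,\quad\Big|\int\kappa(u,v)P(du)-1\Big|\le\frac{C_0}{\sqrt N}.$$

Distance is measured in units of a known upper bound on the range of $G$, and A2 says that a unit has about $m$ neighbours within that range. Assumption A3 gives stability and imposes no smoothness. Condition A4a covers heteroscedastic SEM and moving-average errors with bounded covariance eigenvalues. Condition A4b does not require the errors to have mean zero. It absorbs an intercept, bounded location effects, common shocks and omitted variables that are independent of $X$ given $U$. We define the *effective sample size*

$$n=N/m^2\ \text{ under A4a},\qquad n=N/m^3\ \text{ under A4b}. \tag{2}$$

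If $P$ is known, A5 holds with $\kappa=1$. Knowledge of $P$ is not necessary, as the following Euclidean example shows. Let $\mathcal U=[0,1]^D$, $d(u,v)=|u-v|/\ell$ with $\ell\le1/4$, and $m=N\ell^D$. Suppose $P$ has an unknown density $p$ that is bounded away from zero and has bounded derivatives up to order $D$. Let $k(u,v)$ be the kernel of the Lebesgue $L^2$ projection onto piecewise polynomials of degree below $D$ on $\lceil N^{1/(2D)}\rceil^D$ equal cubes. Then $\mathcal Pf(u)=\int k(u,v)f(v)dv$ does not involve $p$, and $\kappa(u,v)=k(u,v)/p(v)$. The kernel $k$ is $O(\sqrt N)$ and vanishes unless $u,v$ share a cube, and the projection of $p$ has uniform error $O(N^{-1/2})$. Hence A5 holds.

A relevance condition is also needed, because $B=0$ reduces (1) to an SEM. We use two alternative versions.

**Assumption B.**

(B1) There are numbers $\rho$ and $\beta\ge\beta_0$ such that $\sum_jE[G_{ij}\mid u_i]=\rho$ and $\sum_jE[B_{ij}\mid u_i]=\beta$ for all $i$.

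(B2) All $g_{ij}$ are nonnegative, and $\sum_jE[B_{ij}\mid u_i]\ge\beta_0$ for all $i$.

In either case we write $\rho=E[\iota'G\iota]/N$. A negative indirect effect is handled by replacing $x$ with $-x$. Condition B1 covers the model $Y=\rho W_1Y+\lambda X+\delta W_2X+\varepsilon$ with unknown pairwise $W_1,W_2$ whose rows sum to one in conditional expectation. There $\beta=\delta+\lambda\rho$, the quantity that Bramoullé et al. (2009) require to be nonzero for a known matrix.

## 3. Estimators of the endogenous effect

### 3.1. Estimation

Choose an integer $R\ge1$ and let $A_{ij}=1\{i\ne j,\ d_{ij}\le R\}$. For a bounded measurable function $\phi$ that vanishes outside $[0,R]$, set

$$f_{ij}(v)=\phi(d(u_i,v))\,1\{d(v,u_j)\le R\},\qquad Z^\phi_{ij}=\sum_{k\ne i,j}\big[f_{ij}(u_k)-\mathcal Pf_{ij}(u_k)\big] \tag{3}$$

for $i\ne j$, and $Z^\phi_{ii}=0$. The instrument is $Z^\phi X$, and its sample moment with a vector $e$ is $T_\phi(e)=e'Z^\phi X/N$.

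For $\phi_0=1_{[0,R]}$, the entry $Z^{\phi_0}_{ij}$ is the recentred number of common neighbours of $i$ and $j$. Our estimator of the autoregressive coefficient is

$$\widehat\rho=\frac T{T+V},\qquad T=\frac1N\sum_{i\ne j}Z^{\phi_0}_{ij}y_ix_j,\qquad V=\frac1N\sum_{i\ne j}A_{ij}y_ix_j, \tag{4}$$

with $\widehat\rho=0$ if $T+V=0$. Neither interaction matrix is specified or estimated.

When the endogenous weights depend only on distance, their shape can also be recovered. No further restriction is placed on $W$. Fix an integer $q\ge0$ and put $s=q+1$. Let $\mathcal G$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,q$ are bounded by $C_0$ and whose $q$th derivative is $C_0$-Lipschitz. Functions on $[0,1]$ are extended by zero, and $H_h$ denotes the pairwise matrix with entries $h(d_{ij})/m$.

**Assumption C.** $G=H_g$ for some $g\in\mathcal G$, with the normalisation $m$ known. There is a known measure $\nu$ on $[0,1]$ such that, for all $u$ and all Borel sets $I\subset[0,1]$,
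$$\frac NmP\{v:d(u,v)\in I\}\le C_0\nu(I),\qquad\frac Nm\Pr(d_{12}\in I)\ge\nu(I)/C_0.$$

In the Euclidean example one can take $\nu(dt)=t^{D-1}dt$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Partition $[0,1]$ into $K$ equal intervals, and let $\phi_1,\dots,\phi_J$, with $J\le K(q+1)$, be an $L^2(\nu)$-orthonormal basis of the piecewise polynomials of degree at most $q$. This is the partitioning basis of Cattaneo and Farrell (2013), used here to generate instruments. Define $\widehat g$ as a measurable solution of the convex problem

$$\min_{h\in\mathcal G}\ \sum_{l=1}^JT_{\phi_l}(Y-H_hY)^2. \tag{5}$$

### 3.2. Asymptotic convergence

Call a pairwise matrix $H$ *local* if $|H_{ij}|\le C_01\{d_{ij}\le1\}/m$. Fix $\gamma\in(0,\alpha/2]$ with $e^\gamma(1+\bar\rho)/2<1$, and let $\|M\|_\gamma=\|(M_{ij}e^{\gamma d_{ij}})\|_{rc}$. Let $\Omega'$ be the event that, for every $i$, the $i$th row sums of $G$ and $B$ are within $\eta_N=(\log N/m)^{1/4}$ of their expectations given $u_i$.

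**Lemma 1:** *Under A1–A3, $\Pr(\Omega^c\mid u_i,u_l)\le N^{-10}$ for all $i,l$, and $\Pr(\Omega'^c)\le N^{-10}$. On $\Omega$, for every local $H$, the matrices $H,W,B,S,\Pi$ have $\|\cdot\|_\gamma$ norm at most $C$, and the entries of $HS$, $\Pi$ and $S-I$ are at most $C/m$ in absolute value.*

A superscript $(k)$ marks an object computed after deleting unit $k$. For pairwise matrices this sets row and column $k$ to zero. We put $S^{(k)}=(I-G^{(k)})^{-1}$ and $\Pi^{(k)}=S^{(k)}B^{(k)}$. The next lemma, a form of the Schur complement formula, isolates the effect transmitted by one unit.

**Lemma 2:** *Under A1–A3, on $\Omega$, for every local $H$ and all $i,j\ne k$,*
$$(H\Pi)_{ij}-(H^{(k)}\Pi^{(k)})_{ij}=(HS)_{ik}\Pi_{kj}/S_{kk}.$$

Summing these effects leads to the nonrandom bilinear form

$$\mathcal M(\phi,H)=\frac1NE\Big[1_\Omega\sum_{i,j,k\text{ distinct}}\phi(d_{ik})\,A_{kj}\,\frac{(HS)_{ik}\Pi_{kj}}{S_{kk}}\Big]. \tag{6}$$

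Let $\|\phi\|_*^2=\sup_u(N/m)\int\phi(d(u,v))^2P(dv)$.

**Proposition 1:** *Under assumption A, for every local $H$,*
$$E\big[1_\Omega T_\phi(Y-GY)^2\big]+E\big[1_\Omega\{T_\phi(HY)-\mathcal M(\phi,H)\}^2\big]\le CR^{2D}\|\phi\|_*^2/n.$$

The bound on the first term says that the instrument is asymptotically valid whatever $W$ is. The bound on the second term describes the first stage. Under B1, $V$ approaches the total indirect effect $\beta/(1-\rho)$, and $T$ approaches this effect multiplied by $\rho/(1-\rho)$. This explains the ratio in (4).

**Theorem 1:** *Under assumptions A and B1, let $R\to\infty$ and $R^{3D}/n\to0$. Then, uniformly over these models,*
$$\widehat\rho-\rho=O_p\big(R^{3D/2}n^{-1/2}+m^{-1}+e^{-\gamma R}\big). \tag{7}$$

Thus $R=\lceil\log n\rceil$ gives consistency whenever $n\to\infty$. The choice $R=\lceil(\log n)/(2\gamma)\rceil$ gives the rate $(\log n)^{3D/2}n^{-1/2}+m^{-1}$.

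**Theorem 2:** *Under assumptions A and C, and either B1 or B2, let $R$ be a sufficiently large constant. Then, for every $K\ge1$,*
$$E\|\widehat g-g\|_\nu^2\le C\big(K/n+K^{-2s}\big). \tag{8}$$
*If $n\ge1$ and $K=\lceil n^{1/(2s+1)}\rceil$, the bound is $Cn^{-2s/(2s+1)}$.*

No rank or eigenvalue condition on the instruments is assumed. The proof derives the required condition from assumption B.

## 4. Hypothesis testing and optimality

### 4.1. Hypothesis testing

Within the models satisfying assumption A, consider

$$H_0:G=0\qquad\text{against}\qquad H_A:\text{B2 holds and }\rho\ge\rho_N.$$

The null contains SLX and SEM models and their combinations. The alternative contains SAR and Durbin models. Neither hypothesis requires constant row sums or weights that are functions of distance.

**Theorem 3:** *Under assumption A, let $R$ be a sufficiently large constant and suppose that $\rho_N\sqrt n\to\infty$. The test that rejects when $T>\rho_N^{1/2}n^{-1/4}$ has error probabilities tending to zero uniformly over $H_0$ and $H_A$.*

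### 4.2. Lower bounds

The next result holds even if the law of $(u_i,x_i)$ is known and the errors are conditionally Gaussian. The restriction on $\beta_0$ ensures that the models constructed in the proof satisfy A3.

**Theorem 4:** *Fix any sequence of laws of $(u_i,x_i)$ satisfying A1 and A2, and let $\beta_0\le e^{-2\alpha}/8$. Suprema below are over models with these laws that satisfy assumption A, under the indicated version of A4.*

*(i) Under either version of A4, if $0<\rho_N\le\min(1/4,\bar\rho)$, the maximal error probabilities of any test of $H_0$ against $H_A$ sum to at least $\frac14\exp(-Cn\rho_N^2)$.*

*(ii) Under either version of A4, every estimator $\widetilde\rho$ satisfies*
$$\sup_{\text{B1 and B2}}\Pr\big(|\widetilde\rho-\rho|\ge c\min\{1,n^{-1/2}\}\big)\ge c.$$

*(iii) Under A4a, suppose that $\nu$ is as in assumption C and dominates $C_0^{-1}$ times Lebesgue measure on $[1/2,1]$. Every estimator $\widetilde g$ satisfies*
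$$\sup_{\text{B2 and C}}\Pr\big(\|\widetilde g-g\|_\nu\ge c\min\{1,n^{-s/(2s+1)}\}\big)\ge c.$$

Theorems 1 and 4 show that $\rho$ is uniformly consistently estimable under B1 if and only if $n\to\infty$. Theorems 3 and 4 give the detection boundary $n^{-1/2}$, and Theorems 2 and 4 give the minimax rate for $g$ under A4a and B2. The estimator $\widehat\rho$ is rate optimal up to a logarithmic factor when $m\ge N^{1/4}$ under A4a, or $m\ge N^{1/5}$ under A4b. For smaller $m$ we do not claim that the term $m^{-1}$ in (7) is necessary.

Above the square-root threshold, the failure of identification is not confined to least favourable weights.

**Proposition 2:** *Take any model satisfying A1–A4 in which $\varepsilon\mid U,X\sim N(0,\Sigma(U))$, with $C_0^{-1}I\preceq\Sigma(U)\preceq C_0I$. There is a model with $G=0$, satisfying A1–A3 and A4a with adjusted constants, such that the two laws of the data are within total variation distance $C\sqrt N/m$.*

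Some of these limits persist when all weights are known to be functions of distance. Let $P$ be uniform on a circle or sphere. By rotation invariance, the models used for Theorem 4(iii) then have distance-based $W$. So does the model constructed in Proposition 2, provided the original model has a constant $\lambda$ and distance-based weights.

## 5. Conclusions

When weights are pairwise and locations are random, endogenous spatial effects can be separated from exogenous spillovers and correlated errors without knowing either interaction matrix. Under the assumptions above, the effective sample size for this task is $N/m^2$ with weakly dependent errors and $N/m^3$ with arbitrarily dependent errors. The randomness of the spatial variable, a complication in the analysis of Olmo and Sanso-Navarro (2023), is here the source of identification.

Some restriction on how weights depend on third units is unavoidable, since otherwise $G=0$ and $W=\Pi$ reproduce any reduced form. Whether similar results hold under in-sample row standardisation remains open. Also open are the case of bounded $m$, limit distributions for the estimators, the exact rate for $\rho$ at small $m$, and the exact rate for $g$ under A4b.

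## A. Mathematical Proofs

Besides the inequalities of Bernstein and Pinsker, we use the following standard results. The first is in Boucheron et al. (2013, Theorem 3.1) and the others are in Tsybakov (2009, Chapter 2). KL denotes Kullback–Leibler divergence.

- **Efron–Stein.** If $\Theta$ and $\Theta^{(k)}$ are square-integrable functions of independent $u_1,\dots,u_N$, and $\Theta^{(k)}$ does not depend on $u_k$, then $\operatorname{Var}\Theta\le\sum_kE(\Theta-\Theta^{(k)})^2$.
- **Two hypotheses.** The error probabilities of a test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$.
- **Many hypotheses.** Suppose $L\ge2$, the parameters $\theta_0,\dots,\theta_L$ are at mutual distance at least $2\delta$, and $\mathrm{KL}(P_l,P_0)\le(\log L)/16$ for all $l$. Then any estimator errs by at least $\delta$ with probability at least $1/4$ under some $P_l$.
- **Varshamov–Gilbert.** For $K\ge8$, the set $\{0,1\}^K$ contains $0$ and at least $2^{K/8}$ further points, all at mutual Hamming distance at least $K/8$.

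We also use $m\le C_0N$, which follows from A2. Summing over shells of unit width gives

$$N\int e^{-\gamma d(u,v)}P(dv)\le Cm,\qquad\text{and}\qquad\sum_{j\ne i}e^{-\gamma d_{ij}}\le Cm\ \text{ on }\Omega. \tag{A.1}$$

**Proof of Lemma 1.** Fix a unit $a$ and condition on $u_a,u_i,u_l$. Apart from at most two terms, each at most $C_0/m$, the sum $\sum_j|G_{aj}|$ consists of independent variables in $[0,C_0/m]$ with total mean at most $\bar\rho$. By Bernstein's inequality it exceeds $(1+\bar\rho)/2$ with probability at most $e^{-cm}$. The same holds for column $a$. Likewise, the count at radius $t$ exceeds $2C_0mt^D$ with probability at most $e^{-cmt^D}$. Summing over $a$ and $t$ gives $CNe^{-cm}\le N^{-10}$.

Given $u_a$, the entries in row $a$ of $G$, or of $B$, are independent and bounded by $C/m$. Their total variance is at most $C/m$ by (A.1). Hence $\Pr(\Omega'^c)\le4N\exp(-c\sqrt{m\log N})\le N^{-10}$.

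The norm $\|\cdot\|_\gamma$ is submultiplicative by the triangle inequality. On $\Omega$ we have $\|G\|_\gamma\le e^\gamma(1+\bar\rho)/2<1$, so the Neumann series bounds $\|S\|_\gamma$. The bounds for $H,W,B$ follow from (A.1) and $\alpha\ge2\gamma$, and the bound for $\Pi=SB$ follows. Finally, $|HS|_\infty\le|H|_\infty\|S\|_{rc}$, $|\Pi|_\infty\le\|S\|_{rc}|B|_\infty$ and $S-I=GS$. □

The event $\Omega^{(k)}$, defined by the same inequalities as $\Omega$ but without unit $k$, contains $\Omega$ and does not depend on $u_k$. On it, the matrix bounds of Lemma 1 hold for the deleted matrices by the same proof.

**Proof of Lemma 2.** By Lemma 1, $S_{kk}\ge1/2$. Let $p$ be column $j$ of $\Pi$ and put $\widetilde p=p-S_{\cdot k}\,p_k/S_{kk}$. Then $\widetilde p_k=0$, and $((I-G)\widetilde p)_l=B_{lj}$ for all $l\ne k$. So $\widetilde p$ is column $j$ of $\Pi^{(k)}$. Since $\widetilde p_k=0$, we have $(H^{(k)}\widetilde p)_i=(H\widetilde p)_i$ for $i\ne k$. The result follows by subtracting this from $(Hp)_i$. □

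**Proof of Proposition 1.** Write $Z=Z^\phi$ and $\tau=mR^{D/2}\|\phi\|_*$. On $\Omega$, both vectors in the statement have the form

$$e=(\Lambda_0+L)X+Q\varepsilon,\qquad L=F+H\Pi,$$

with $\Lambda_0$ diagonal and $F$ pairwise. For $Y-GY$ take $(\Lambda_0,F,H,Q)=(\Lambda,W,0,I)$, and for $HY$ take $(0,H\Lambda,H,HS)$. All these matrices have bounded $\|\cdot\|_{rc}$ norm on $\Omega$. Since $\mathcal M(\phi,0)=0$, it suffices to bound $E[1_\Omega\{T_\phi(e)-\mathcal M(\phi,H)\}^2]$.

*Step 1: size of the instrument.* By the Cauchy–Schwarz inequality, A2 and A5,

$$N\int|\phi(d(u,v))|P(dv)\le C\tau,\qquad\sup_u|\mathcal Pf_{ij}(u)|\le C\tau/\sqrt N. \tag{A.2}$$

By A5 and the Schur test, every $f\in L^2(P)$ satisfies

$$\|f-\mathcal Pf\|_{L^2(P)}\le C\|f\|_{L^2(P)},\qquad\Big|\int(f-\mathcal Pf)dP\Big|\le\frac{C}{\sqrt N}\|f\|_{L^2(P)}. \tag{A.3}$$

Given $u_i,u_j$, the summands in (3) are independent. So (A.3) gives $E[Z_{ij}^2\mid u_i,u_j]\le CN\int f_{ij}^2dP$. Integrating over $u_i$ and $u_j$ for fixed $v$ yields $\sum_{i\ne j}E\int f_{ij}^2dP\le C_0\tau^2$. Therefore

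$$E\|Z\|^2\le CN\tau^2. \tag{A.4}$$

*Step 2: conditioning on the locations.* By A1, for any matrix $M$ that is a function of $U$, the form $X'MX$ has conditional mean $\operatorname{tr}M$ and conditional variance at most $C\|M\|^2$. On $\Omega$, the form $X'(\Lambda_0+L)'ZX$ thus has conditional mean $\langle Z,L\rangle$ and conditional variance at most $C\|Z\|^2$.

Under A4a, $E[(\varepsilon'Q'ZX)^2\mid U]\le C_0\|Q'Z\|^2\le C\|Z\|^2$. Under A4b, Minkowski's inequality gives $E[(Q\varepsilon)_i^2\mid U]\le C$, and then

$$E[(\varepsilon'Q'ZX)^2\mid U]=\sum_jE\Big[\Big(\sum_i(Q\varepsilon)_iZ_{ij}\Big)^2\,\Big|\,U\Big]\le C\sum_j\Big(\sum_i|Z_{ij}|\Big)^2\le CmR^D\|Z\|^2.$$

The last step holds because $Z_{ij}=0$ when $d_{ij}>2R$, so each column has at most $CmR^D$ nonzero entries on $\Omega$. Put $\omega=1$ under A4a and $\omega=mR^D$ under A4b. We have shown that on $\Omega$,

$$E\big[(e'ZX-\langle Z,L\rangle)^2\mid U\big]\le C\omega\|Z\|^2. \tag{A.5}$$

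*Step 3: the mean of $\Theta=1_\Omega\langle Z,L\rangle$.* Let $\zeta^k_{ij}=f_{ij}(u_k)-\mathcal Pf_{ij}(u_k)$ for distinct $i,j,k$, and zero otherwise, so that $Z=\sum_k\zeta^k$. Let $a_k$ be column $k$ of $HS$, and let $b_k'$ be row $k$ of $\Pi$ divided by $S_{kk}$. On $\Omega$ we have $|a_k|_1,|b_k|_1\le C$. Since $F$ is pairwise, Lemma 2 gives

$$\Theta=1_\Omega\sum_k\big(J_k+a_k'\zeta^kb_k\big),\qquad J_k=1_{\Omega^{(k)}}\langle\zeta^k,L^{(k)}\rangle.$$

Here $J_k=\Gamma_k(u_k)-\mathcal P\Gamma_k(u_k)$, where the function

$$\Gamma_k(v)=1_{\Omega^{(k)}}\sum_{i\ne j;\ i,j\ne k}f_{ij}(v)L^{(k)}_{ij}$$

does not depend on $u_k$. The row sums of $|L^{(k)}|$ are bounded on $\Omega^{(k)}$, so $|\Gamma_k(v)|\le C\sum_{i\ne k}|\phi(d(u_i,v))|$. By independence and (A.2), $E\Gamma_k(v)^2\le C(m\|\phi\|_*^2+\tau^2)\le C\tau^2$. Applying (A.3) conditionally on the locations other than $u_k$ gives

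$$EJ_k^2\le C\tau^2,\qquad|EJ_k|\le C\tau/\sqrt N. \tag{A.6}$$

Also $|E[1_{\Omega^c}J_k]|\le CN^{-5}\tau$ by the Cauchy–Schwarz inequality.

In $1_\Omega\sum_ka_k'\zeta^kb_k$, the terms $f_{ij}(u_k)$ contribute exactly $N\mathcal M(\phi,H)$ in expectation. By (A.2), the terms $\mathcal Pf_{ij}(u_k)$ contribute at most $C\sqrt N\tau$ in absolute value. Hence

$$|E\Theta-N\mathcal M(\phi,H)|\le C\sqrt N\tau. \tag{A.7}$$

*Step 4: the variance of $\Theta$.* Let $\Theta^{(k)}=1_{\Omega^{(k)}}\langle Z^{(k)},L^{(k)}\rangle$. The matrix $L^{(k)}$ vanishes on row and column $k$, and $Z-Z^{(k)}=\zeta^k$ elsewhere. By Lemma 2, $L-L^{(k)}=a_kb_k'+O_k$ on $\Omega$, where $O_k$ is the restriction of $L-a_kb_k'$ to row and column $k$. In particular $\|O_k\|\le|O_k|_1\le C$. Thus, on $\Omega$,

$$\Theta-\Theta^{(k)}=J_k+a_k'Zb_k+\langle Z,O_k\rangle.$$

The numbers $S_{kk}a_k'Zb_k$ are the diagonal entries of $(HS)'Z\Pi'$. Consequently,

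$$\sum_k(a_k'Zb_k)^2\le4\|(HS)'Z\Pi'\|^2\le C\|Z\|^2,$$
$$\sum_k\langle Z,O_k\rangle^2\le C\sum_k\big(\|Z_{k\cdot}\|^2+\|Z_{\cdot k}\|^2\big)\le C\|Z\|^2.$$

Outside $\Omega$ we have $\Theta=0$, and (A.2) gives

$$(\Theta^{(k)})^2\le CN^2|Z^{(k)}|_\infty^2\le CN^3\Big(\sum_{i\ne l}\phi(d_{il})^2+\tau^2\Big).$$

The conditional probability bound in Lemma 1 then yields $E[1_{\Omega^c}(\Theta^{(k)})^2]\le CN^{-6}\tau^2$. By the Efron–Stein inequality, (A.4) and (A.6), $\operatorname{Var}\Theta\le CN\tau^2$.

Together with (A.4), (A.5) and (A.7), this shows that the required expectation is at most $C\omega\tau^2/N\le CR^{2D}\|\phi\|_*^2/n$. □

**Proof of Theorem 1.** We first record a representation that holds under assumption A alone. Put $\delta_R=m^{-1}+e^{-\gamma R}$ and

$$r=\Pi\iota,\qquad r_{ik}=S_{kk}^{-1}\sum_{j\ne i,k}A_{kj}\Pi_{kj}.$$

On $\Omega$, Lemma 1 shows that the entries in row $k$ of $\Pi$ with $d_{kj}>R$ have absolute sum at most $Ce^{-\gamma R}$. The entries $j=i,k$ are $O(1/m)$, and $S_{kk}=1+O(1/m)$. Therefore

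$$\mathcal M(\phi,H)=\frac1NE\Big[1_\Omega\sum_{i\ne k}\phi(d_{ik})(HS)_{ik}r_{ik}\Big],\qquad|r_{ik}-r_k|\le C\delta_R,\quad|r_k|\le C\ \text{ on }\Omega. \tag{A.8}$$

Applying the same truncation bound to the columns of $GS$, and using $GS=S-I$, we obtain

$$\mathcal M(\phi_0,G)=\frac1NE\big[1_\Omega\,\iota'(S^2-S)B\iota\big]+O(\delta_R). \tag{A.9}$$

Next we evaluate this expectation. In general $|M_1M_2M_3|_1\le\|M_1\|_{rc}|M_2|_1\|M_3\|_{rc}$. Since $S-S^{(j)}=S(G-G^{(j)})S^{(j)}$, it follows that on $\Omega$,

$$|S^l-(S^{(j)})^l|_1\le C\quad(l=1,2),\qquad|\Pi-\Pi^{(j)}|_1\le C. \tag{A.10}$$

Let $(F,c_F)$ be $(G,\rho)$ or $(B,\beta)$, and put $\xi_{ij}=F_{ij}-E[F_{ij}\mid u_i]$, so that $|\xi_{ij}|\le C/m$. By B1,

$$\iota'S^lF\iota-c_F\,\iota'S^l\iota=\sum_j\sum_{i\ne j}(\iota'S^l)_i\,\xi_{ij}.$$

Multiply by $1_\Omega$, and in the $j$th term replace $1_\Omega S^l$ by $1_{\Omega^{(j)}}(S^{(j)})^l$. The new term has mean zero, as one sees by integrating over $u_j$. By (A.10), the replacement changes its mean by at most $C(1+N\Pr(\Omega^c))/m$. With $\sigma_l=E[1_\Omega\iota'S^l\iota]/N$, this gives

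$$E[1_\Omega\,\iota'S^lF\iota]/N=c_F\sigma_l+O(1/m),\qquad l=1,2.$$

Taking $F=G$ and using $S^lG=S^l-S^{l-1}$ gives $(1-\rho)\sigma_l=\sigma_{l-1}+O(1/m)$. Since $\sigma_0=\Pr(\Omega)$ and $|\rho|\le\bar\rho$, taking $F=B$ now gives

$$E[1_\Omega\,\iota'S^lB\iota]/N=\beta(1-\rho)^{-l}+O(1/m),\qquad l=1,2. \tag{A.11}$$

Let $\epsilon_N=R^{3D/2}n^{-1/2}+\delta_R$, which tends to zero. We have $T=T_{\phi_0}(Y-GY)+T_{\phi_0}(GY)$ and $\|\phi_0\|_*^2\le C_0R^D$. Proposition 1, (A.9) and (A.11) therefore imply

$$T=\frac{\beta\rho}{(1-\rho)^2}+O_p(\epsilon_N).$$

The argument for (A.5) applies with $(Z,\Lambda_0,L,Q)$ replaced by $(A,\Lambda,\Pi,S)$. Since $\|A\|^2\le CNmR^D$ on $\Omega$, it gives $V=\langle A,\Pi\rangle/N+O_p(R^Dn^{-1/2})$. On $\Omega$, $\langle A,\Pi\rangle=\iota'\Pi\iota+O(N\delta_R)$. The Efron–Stein inequality and (A.10) give $\operatorname{Var}(1_\Omega\iota'\Pi\iota)\le CN+CN^3\Pr(\Omega^c)\le CN$. By (A.11),

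$$V=\frac\beta{1-\rho}+O_p(\epsilon_N).$$

Thus $T+V=\beta/(1-\rho)^2+o_p(1)$, where $\beta/(1-\rho)^2\ge\beta_0/4$, and

$$\widehat\rho-\rho=\frac{(1-\rho)T-\rho V}{T+V}=O_p(\epsilon_N).\qquad□$$

**Proof of Theorem 2.** Assumptions A2 and C imply $\nu[0,1]\le C$. They also imply that, for bounded $h$ on $[0,1]$,

$$\|h\|_*^2\le C\|h\|_\nu^2,\qquad c\|h\|_\nu^2\le\frac mNE\|H_h\|^2\le C\|h\|_\nu^2.$$

By (A.8) and the Cauchy–Schwarz inequality, for bounded $\phi$ and $h$ on $[0,1]$,

$$|\mathcal M(\phi,H_h)|\le C\|\phi\|_\nu\|h\|_\nu. \tag{A.12}$$

*Step 1: strength of the instruments.* Let $\Delta=\operatorname{diag}(r)$. We claim that $S\Delta+\Delta S\succeq cI$ on $\Omega\cap\Omega'$. Note that $G$ is symmetric, so $S\succeq I/2$.

Under B1, put $\pi=\beta/(1-\rho)\ge\beta_0/2$. The vector $r-\pi\iota=S\{B\iota-\pi(I-G)\iota\}$ has entries $O(\eta_N)$, and the claim follows.

Under B2, the entries of $B\iota$ are at least $\beta_0/2$. So are those of $r=SB\iota$, because $S-I$ has nonnegative entries. The symmetric matrix

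$$(I-G)(S\Delta+\Delta S)(I-G)=\Delta(I-G)+(I-G)\Delta$$

has off-diagonal entries $-G_{ij}(r_i+r_j)\le0$. Its $i$th row sum is $r_i(1-(G\iota)_i)+(B\iota)_i\ge\beta_0/2$. By diagonal dominance its eigenvalues are at least $\beta_0/2$. Hence $S\Delta+\Delta S\succeq(\beta_0/2)S^2\succeq(\beta_0/8)I$, as claimed.

Now let $H=H_h$ with $|h|\le2C_0$. For $R$ large enough, on $\Omega\cap\Omega'$,

$$\sum_{i\ne k}h(d_{ik})(HS)_{ik}r_{ik}\ge m\operatorname{tr}(HS\Delta H')-C\delta_Rm\|H\|^2\ge cm\|H\|^2.$$

On $\Omega$, the left side is at most $Cm\|H\|^2$ in absolute value, and $m\|H\|^2\le CN^2$ always. Lemma 1 and (A.8) therefore give

$$\mathcal M(h,H_h)\ge c\|h\|_\nu^2-CN^{-9}. \tag{A.13}$$

*Step 2: sampling error.* Let $\mathbf T(e)=(T_{\phi_l}(e))_{l=1}^J$, $\mathbf M(h)=(\mathcal M(\phi_l,H_h))_{l=1}^J$ and $\mathbf E(h)=\mathbf T(H_hY)-\mathbf M(h)$. These maps are linear. From now on put $h=\widehat g-g$. Comparing the criterion (5) at $\widehat g$ and at $g$ gives $\|\mathbf T(H_hY)\|\le2\|\mathbf T(Y-GY)\|$.

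The function $h$ is bounded by $2C_0$ and is $2C_0$-Lipschitz. So $h=h(0)1_{[0,1]}+\int_0^1h'(t)1_{[t,1]}\,dt$, and

$$\|\mathbf M(h)\|\le2\|\mathbf T(Y-GY)\|+2C_0\|\mathbf E(1_{[0,1]})\|+2C_0\int_0^1\|\mathbf E(1_{[t,1]})\|\,dt.$$

The right side does not involve $\widehat g$, and each $H_{1_{[t,1]}}$ is local. Applying Proposition 1 to each coordinate gives $E[1_\Omega\|\mathbf M(h)\|^2]\le CK/n$.

*Step 3: conclusion.* Let $\phi$ be the $L^2(\nu)$ projection of $h$ on the span of $\phi_1,\dots,\phi_J$. Then $\|\phi\|_\nu\le\|h\|_\nu$, and a Taylor expansion on each interval gives $\|h-\phi\|_\nu\le CK^{-s}$. Inequalities (A.12) and (A.13) concern a nonrandom form, so they can be evaluated at the realised $h$. They give

$$c\|h\|_\nu^2\le\mathcal M(\phi,H_h)+\mathcal M(h-\phi,H_h)+CN^{-9}\le\|h\|_\nu\big(\|\mathbf M(h)\|+CK^{-s}\big)+CN^{-9}.$$

Hence $\|h\|_\nu^2\le C(\|\mathbf M(h)\|^2+K^{-2s}+N^{-9})$. Use this bound on $\Omega$ and the bound $\|h\|_\nu\le C$ on $\Omega^c$. Since $n\le N$, (8) follows. □

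**Proof of Theorem 3.** By Proposition 1, $T=\mathcal M(\phi_0,G)+O_p(n^{-1/2})$ uniformly, and $\mathcal M(\phi_0,G)=0$ under $H_0$.

Under B2, on $\Omega\cap\Omega'$, we have $r_k\ge\beta_0/2$ as in the preceding proof; that bound did not use symmetry. By (A.8), $r_{ik}\ge\beta_0/4$ for $R$ large enough. Also $A_{ik}(GS)_{ik}\ge G_{ik}\ge0$. Since $\iota'G\iota\le CN^2$ always, (A.8) and Lemma 1 give

$$\mathcal M(\phi_0,G)\ge\beta_0\rho/4-CN^{-9}.$$

The critical value $t_N=\rho_N^{1/2}n^{-1/4}$ satisfies $t_N\sqrt n\to\infty$ and $t_N/\rho_N\to0$, which proves the result. □

For pairwise $G$ and $M$, let $G\star M$ be the pairwise matrix with off-diagonal entries $E[(GM)_{ij}\mid u_i,u_j]$.

**Lemma 3:** *Under A1–A3, if $M$ is pairwise and $|M_{ij}|\le Ce^{-\gamma d_{ij}}/m$, then*
$$E\big[1_\Omega\|GM-G\star M\|^2\big]\le CE\|G\|^2/m.$$

**Proof of Lemma 3.** For $i\ne j$, the terms $G_{ik}M_{kj}$ with $k\ne i,j$ are independent given $u_i,u_j$. The off-diagonal entries thus contribute at most $\sum_{i,j,k\text{ distinct}}E[G_{ik}^2M_{kj}^2]$. Integrating over $u_j$ and summing over $j$, (A.1) bounds this by $CE\|G\|^2/m$. On $\Omega$, the diagonal satisfies $(GM)_{ii}^2\le\|G_{i\cdot}\|^2\|M_{\cdot i}\|^2\le C\|G_{i\cdot}\|^2/m$, again by (A.1). □

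**Proof of Theorem 4.** *Parts (i) and (ii).* Take a maximal set of points of $\mathcal U$ at mutual distances greater than $1/2$. The closed balls of radius $1/4$ around them are disjoint, so by A2 there are at most $C_0N/m$ such points. Assign each location to a nearest point, breaking ties by a fixed order. Each resulting cell $\mathcal U_a$ has diameter at most one and contains a ball of radius $1/4$. Thus

$$\mu_a=(N-1)P(\mathcal U_a)\in[m/(2C_0),\,C_0m].$$

Let $N_a$ be the number of units in cell $a$, and put $t_a=(N_a-1)/\mu_a$. Then $E(t_a-1)^2\le C/m$. Let $\Omega_0$ be the event that the counting inequalities in $\Omega$ hold and that $\mu_a/2\le N_a\le2\mu_a$ for all $a$. By Bernstein's inequality, $\Pr(\Omega_0)\ge1/2$.

For $0\le\rho\le\min(1/4,\bar\rho)$, put $\beta=2\beta_0(1-\rho)$. Set all weights between different cells to zero. For distinct $i,j$ in cell $a$, set

$$\lambda_i=\frac\beta{\mu_a+\rho},\qquad G_{ij}=\frac\rho{\mu_a},\qquad W_{ij}=\frac{\beta-\rho\lambda_j}{\mu_a},$$

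so that $B_{ij}=\beta/\mu_a$. These models satisfy A3, B1 and B2, and $\Omega_0\subset\Omega$ for each of them.

Let $\varepsilon=(I-G)\xi$. Given $(U,X)$, take $\xi$ to be centred Gaussian and independent across cells, with covariance $(I+z\iota\iota')/8$ within each cell. The choice $z=0$ satisfies A4a, and $z=1$ satisfies A4b. The reduced form is $Y=(\Lambda+\Pi)X+\xi$, and the law of $\xi$ does not depend on $\rho$.

On vectors in cell $a$ that sum to zero, $\Lambda+\Pi$ acts as multiplication by

$$\frac\beta{\mu_a+\rho}-\frac{\beta/\mu_a}{1+\rho/\mu_a}=0.$$

On the constant vector in that cell, its eigenvalue is

$$\theta_a(\rho)=2\beta_0(1-\rho)\Big[\frac1{\mu_a+\rho}+\frac{t_a}{1-\rho t_a}\Big].$$

Because

$$\frac{(1-\rho)t}{1-\rho t}-t=\frac{\rho t(t-1)}{1-\rho t},$$

we have $|\theta_a(\rho)-\theta_a(0)|\le C\rho(m^{-1}+|t_a-1|)$ on $\Omega_0$. The law of $(U,X)$ is the same in all these models. So the divergence between the laws of the data at $\rho$ and at $0$, conditional on $\Omega_0$, is

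$$4E\Big[\sum_a\frac{(\theta_a(\rho)-\theta_a(0))^2}{1+zN_a}\,\Big|\,\Omega_0\Big]\le C\,\frac Nm\cdot\frac{\rho^2}m\cdot\frac1{m^z}=Cn\rho^2.$$

The two-hypothesis bound and $\Pr(\Omega_0)\ge1/2$ prove (i). For (ii), apply the same bound with $\rho=\min(1/4,\bar\rho,n^{-1/2})$ to the test $1\{\widetilde\rho>\rho/2\}$.

*Part (iii).* Let $K=8\lceil n^{1/(2s+1)}\rceil$. Fix a smooth, nonnegative, nonzero function $\varphi$ supported in $(0,1)$. For $\omega$ in a Varshamov–Gilbert subset of $\{0,1\}^K$, let

$$g_\omega(t)=\epsilon K^{-s}\sum_{k=1}^K\omega_k\,\varphi\big(2K(t-1/2)-k+1\big).$$

For a small constant $\epsilon$, these functions lie in $\mathcal G$. Their mutual $L^2(\nu)$ distances are at least $c\epsilon K^{-s}$.

Let $M_{ij}=4C_0\beta_01\{i\ne j,\ d_{ij}\le1\}/m$, whose expected row sums given $u_i$ are at least $2\beta_0$. Define

$$G=H_{g_\omega},\qquad\Lambda=0,\qquad W=M-G\star M,\qquad\varepsilon=(I-G)\xi,$$

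with $\xi\sim N(0,I/8)$ independent of $(U,X)$. We have $|(G\star M)_{ij}|\le C\epsilon\beta_01\{d_{ij}\le2\}/m$. For small $\epsilon$, and since $\beta_0\le e^{-2\alpha}/8$, conditions A3, A4a and B2 hold. Moreover, $\Omega$ then reduces to its counting inequalities and does not depend on $\omega$.

The reduced form is

$$Y=MX+S(GM-G\star M)X+\xi.$$

Since $E\|G\|^2\le C\epsilon^2K^{-2s}N/m$, Lemma 3 shows that the divergence from the model $\omega=0$, conditional on $\Omega$, is at most $C\epsilon^2nK^{-2s}\le C\epsilon^2K$. For small $\epsilon$ this is below $\frac1{16}\log2^{K/8}$. The many-hypothesis bound and $\Pr(\Omega)\ge1/2$ complete the proof. □

**Proof of Proposition 2.** Equip pairwise matrices with the norm $\max_{i\ne j}\sup_{u_i,u_j}m|M_{ij}|e^{\gamma d_{ij}}$, under which those of finite norm form a complete space. By A3 and the triangle inequality, the linear map $M\mapsto G\star M$ has norm at most $\bar\rho e^\gamma<1$. Hence $M=B+G\star M$ has a pairwise solution with $|M_{ij}|\le Ce^{-\gamma d_{ij}}/m$.

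Consider the model $Y=\Lambda X+MX+1_\Omega S\varepsilon$, with $\Omega$ and $S$ taken from the original model. It has no endogenous term, and it satisfies A1–A3 and A4a with adjusted constants. On $\Omega$, given $(U,X)$, both models are Gaussian with covariance $S\Sigma S'$. Their means differ by

$$(SB-M)X=S(GM-G\star M)X.$$

The conditional divergence is therefore $\frac12\|\Sigma^{-1/2}(GM-G\star M)X\|^2$. By Lemma 3 and $E\|G\|^2\le CN/m$, its expectation on $\Omega$ is at most $CN/m^2$. The inequalities of Pinsker and Jensen bound the total variation distance by $C\sqrt N/m+\Pr(\Omega^c)\le C\sqrt N/m$. □
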